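# A short proof of consistent order identification for hidden Markov models with Poisson and Gaussian emissions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambaz, Garivier and Gassiat (2009) showed that the order of a hidden Markov model with Poisson or Gaussian emissions is identified almost surely, without a prior bound, by penalizing either the maximum likelihood or a Bayesian mixture. We give a short and self-contained proof. A random perturbation of the parameter and Jensen's inequality yield a mixture inequality whose remainder does not depend on the data. One change of measure then excludes both over- and under-estimation, for both estimators. The proof covers the original penalties and lighter ones.

*Key words:* hidden Markov model, Jensen's inequality, mixture inequality, order estimation

## 1 Introduction

A hidden Markov model (HMM) describes observations whose distribution is switched by an unobserved finite Markov chain. Its *order* is the number of states that this chain needs. When no upper bound on the order is known, a selection rule has to reject infinitely many over-sized models at once, and the true parameter is identifiable in none of them.

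For finite alphabets, this problem was approached through universal coding by Finesso (1991), Kieffer (1993), Liu & Narayan (1994) and Gassiat & Boucheron (2003). Chambaz, Garivier & Gassiat (2009), hereafter CGG, extended the approach to Poisson and Gaussian emissions. Their Theorems 5 and 6 state that two penalized estimators eventually equal the order, almost surely (a.s.). Smaller penalties have since been justified in other settings, by heavier methods. Gassiat & van Handel (2013) treat location mixtures with independent, identically distributed (i.i.d.) observations by empirical process theory. Fuh & Pang (2026) treat the Bayesian Information Criterion (BIC) for a finite list of models satisfying regularity conditions.

In this paper we give a simpler proof of the consistency theorems of CGG. Their proof has three layers.

- The maximum likelihood is compared with a mixture by means of conjugate integrals, an inequality of Davisson et al. (1981) and the Robbins–Stirling formula.
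- The resulting bound involves the largest observation, which is controlled by Gaussian and Poisson tail estimates and a truncation.
- Under-estimation is excluded by the Shannon–Breiman–McMillan theorem and the identifiability analysis of Leroux (1992), supplemented for the mixture estimator by Barron's lemma.

We need none of these tools. We move each of the $D$ coordinates of the parameter at random, by about $n^{-1/2}$, in such a way that each factor of the complete likelihood loses only $O(1/n)$ in expected logarithm, whatever the data. The $n$ observations then cost $O(1)$ in total, while the prior gives mass at least of order $n^{-D/2}$ to the perturbed parameters. This is the mixture inequality. It reduces under-estimation to the existence of a test, which we obtain by counting blocks of observations.

Several ideas are borrowed. Bounding over-estimation by a change of measure to the mixture is the method of CGG and of the coding literature above. Bounding a mixture from below by Jensen's inequality around a fixed parameter is familiar in online learning, see (Kakade & Ng, 2004). What we add is a perturbation (Lemma 2) that works uniformly up to the boundary of the parameter set, where the log-likelihood has unbounded curvature. Integrating a test against a prior goes back to Schwartz (1965). Douc et al. (2011) used exponentially separating sets in place of formulas for the entropy rate of an HMM, and Ryabko (2009) used compactness to test the number of states. The compactification of the means follows Leroux (1992).

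*Organization of the paper*

Section 2 proves the mixture inequality (Theorem 1). Section 3 deduces consistency (Theorems 3 and 4), using a test constructed in Appendix A. That is the whole proof. The two other appendices are complements, on which it does not rely. Appendix B shows that our one assumption on the true chain, which CGG leave implicit, is necessary. Appendix C recovers their mixture inequalities with the original constants.

## 2 A mixture inequality

*Mixture inequality for HMM and i.i.d. mixture models*

We consider two families of emission densities $f_m$ on a space $(\mathcal X,\mu)$.

**Gaussian emission (GE)** $f_m$ is the Gaussian density with mean $m\in\mathbb R$ and known variance $\sigma^2$.

**Poisson emission (PE)** $f_m$ is the Poisson density with mean $m\ge0$.

Fix a bounded set $\mathcal C$ of means and, for each $k\ge1$, an initial distribution $p^o$ on $\{1,\dots,k\}$. A parameter $\theta=(\mathbf p,\mathbf m)\in\Theta_k$ consists of a $k\times k$ transition matrix $\mathbf p$ and of means $\mathbf m\in\mathcal C^k$. Under $P_\theta$, the observations $X_1^n=(X_1,\dots,X_n)$ have density
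$$
g_\theta(x_1^n)=\sum_{z_0^n}p^o_{z_0}\,h_\theta(z_0^n,x_1^n),\qquad 
h_\theta(z_0^n,x_1^n)=\prod_{i=1}^n p_{z_{i-1}z_i}\,f_{m_{z_i}}(x_i),
$$
where $z_0^n$ ranges over the paths of the hidden chain $Z_0^n$.

In the *HMM model*, the $k$ rows of $\mathbf p$ are free. In the *i.i.d. model* they are all equal, so there is one free row. The dimension of $\Theta_k$ is $D(k)=k^2$ in the first case and $D(k)=2k-1$ in the second. We treat the two models together.

Fix any $\tau>0$. Under the prior $\nu_k$ of CGG, the free rows and the means are independent. Each free row is Dirichlet$(1/2,\dots,1/2)$. Each mean is $N(0,\tau^2)$ in example **GE**, and Gamma with shape $1/2$ and rate $\tau$ in example **PE**; it is not restricted to $\mathcal C$. The initial state is uniform, so the mixture is the probability density
$$
q_k(x_1^n)=\frac1k\sum_{z_0^n}\int h_\theta(z_0^n,x_1^n)\,d\nu_k(\theta).
$$

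**Theorem 1 (mixture inequality)** *There is a constant $a\ge0$, depending only on $\mathcal C$, $\tau$ and $\sigma$, such that for all $k,n\ge1$ and all $x_1^n\in\mathcal X^n$,*
$$
\sup_{\theta\in\Theta_k}\log g_\theta(x_1^n)-\log q_k(x_1^n)\le\frac{D(k)}2\log n+aD(k).\tag{1}
$$

*Comment*

The leading term is that of Theorems 1 and 2 of CGG. Their remainder grows with $\max_i|x_i|$, because they maximize the likelihood over all means. The bound on the means, which is part of their model, makes the remainder deterministic. The value of $a$ will not enter the penalties.

*Proof of Theorem 1*

Put $\varepsilon=n^{-1/2}$, and let $U$ be uniform on $[-1,1]$. We perturb a number $t\ge0$ into
$$
t^*=\big(\sqrt{t+\varepsilon^2}+\varepsilon U\big)^2 .
$$

**Lemma 2** *The variable $\sqrt{t^*}$ is uniform on an interval of length $2\varepsilon$ contained in $[0,\sqrt t+2]$. Moreover,*
$$
E\,t^*\le t+2/n\qquad\text{and}\qquad E\log t^*\ge\log t .
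$$

*Proof.* The first claim holds because $\varepsilon\le\sqrt{t+\varepsilon^2}\le\sqrt t+1$. Next, $E\,t^*=t+4\varepsilon^2/3$. Finally, averaging over $U$ and $-U$ gives $E\log t^*=E\log(t+\varepsilon^2-\varepsilon^2U^2)\ge\log t$. □

*Proof of Theorem 1.* Fix $\theta\in\Theta_k$ and $x_1^n$, and write $D=D(k)$.

*The perturbation.* In each free row, choose the position of a largest entry and call it the pivot. Let $t_1,\dots,t_k\in[0,1]$ be the entries of the row divided by that entry. With the pivots now fixed, $\nu_k$-almost every parameter is described by $D$ coordinates:

- in each free row, the $k-1$ numbers $\sqrt{t_l}$ off the pivot;
- for each state $j$, the number $m_j$ (**GE**) or $\sqrt{m_j}$ (**PE**).

Define a random parameter $\theta^*=(\mathbf p^*,\mathbf m^*)$ as follows, with an independent copy of $U$ for each coordinate. Replace each $t_l$ off the pivot by $t_l^*$, keep the value $1$ at the pivot, and normalize the row. In example **PE**, perturb each $m_j$ as in Lemma 2. In example **GE**, replace it by $m_j+\varepsilon U$. The coordinates of $\theta^*$ are uniform on a cube of side $2\varepsilon$.

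*The prior density is at least $c^D$ on this cube*, for some $c\in(0,1/2]$ depending only on $\mathcal C$ and $\tau$. Indeed, a mean coordinate stays in a bounded interval determined by $\mathcal C$, and its prior law is Gaussian (**GE**) or that of the modulus of a centered Gaussian (**PE**). The coordinates of a row stay in $[0,3]$. A Dirichlet$(1/2,\dots,1/2)$ vector is proportional to $(\xi_1^2,\dots,\xi_k^2)$, where the $\xi_l$ are independent with standard Gaussian density $\phi$. So, for $k\ge2$, the coordinates of a row have the prior law of $(|\xi_l/\xi_k|)_{l<k}$. Conditioning on $\xi_k$ shows that their density on $[0,3]^{k-1}$ is at least $P\{1\le|\xi_k|\le2\}\,(2\phi(6))^{k-1}$. This proves the claim, and therefore
$$
q_k(x_1^n)\ge\frac{(2c\varepsilon)^D}{k}\sum_{z_0^n}E\,h_{\theta^*}(z_0^n,x_1^n).\tag{2}
$$

*Each factor of $h_\theta$ loses $O(1/n)$.* In row $j$, let $S=\sum_lt_l\ge1$. Lemma 2 and the concavity of the logarithm give, for every $l$,
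$$
E\log p^*_{jl}\ge\log t_l-\log(S+2k/n)\ge\log p_{jl}-2k/n .
$$
Also, for every $j$ and every $x\in\mathcal X$,
$$
E\log f_{m_j^*}(x)\ge\log f_{m_j}(x)-b/n .
$$
In example **GE**, this is an equality with $b=1/(6\sigma^2)$. In example **PE**, it follows from Lemma 2 with $b=2$, since $\log f_m(x)=x\log m-m-\log x!$.

Adding these bounds along a path and using Jensen's inequality, we get
$$
E\,h_{\theta^*}\ge\exp(E\log h_{\theta^*})\ge e^{-2k-b}\,h_\theta .
$$
Since $\sum_{z_0^n}h_\theta\ge g_\theta$, inequality (2) yields $q_k\ge k^{-1}e^{-2k-b}(2c\varepsilon)^Dg_\theta$. As $k\le D$, this gives (1) with $a=3+b-\log(2c)$. □

## 3 Application to order identification

Let the observations have law $P_0=P_{\theta_0}$ of order $k_0$. This means that $\theta_0\in\Theta_{k_0}$ and that no parameter in $\Theta_{k_0-1}$ gives the same law. By a *smaller HMM* we mean an HMM with emissions in the same family and fewer than $k_0$ states, with any initial distribution, transitions and means. We assume the following.

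**(A)** The transition matrix of $\theta_0$ is irreducible, and the law $\bar P_0$ of the observations under its invariant initial distribution is not that of a smaller HMM.

In the i.i.d. model, (A) always holds. Indeed, a mixture of order $k_0$ has positive weights and distinct means, and the densities $f_m$ are linearly independent, so the law of $X_1$ already requires $k_0$ states.

In the HMM model, CGG do not state (A), but they apply results of Leroux (1992) that concern a stationary irreducible chain. No generality is lost: by Proposition 6, both estimators are inconsistent whenever (A) fails. The true chain may be periodic or non-stationary, and several states may share a mean.

Given a penalty $\operatorname{pen}(n,k)\ge0$ that is $o(n)$ for each $k$, the two estimators are
$$
\widehat k_n^{\rm ML}=\arg\min_{k\ge1}\Big\{-\sup_{\theta\in\Theta_k}\log g_\theta(X_1^n)+\operatorname{pen}(n,k)\Big\},
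$$
$$
\widehat k_n^{\rm MIX}=\arg\min_{k\ge1}\big\{-\log q_k(X_1^n)+\operatorname{pen}(n,k)\big\}.
$$
The next two theorems hold in both models and for both emission families.

**Theorem 3 (consistency of $\widehat k_n^{\rm ML}$)** *Assume (A). Let $\alpha>2$, and suppose that for all $n\ge3$ and $k\ge2$,*
$$
\operatorname{pen}(n,k)-\operatorname{pen}(n,k-1)\ge\frac{D(k)+\alpha}2\log n .
$$
*Then, $P_0$-a.s., $\widehat k_n^{\rm ML}=k_0$ for all large $n$.*

**Theorem 4 (consistency of $\widehat k_n^{\rm MIX}$)** *Assume (A). Let $\alpha>2$, and suppose that for all $n\ge3$ and $k\ge2$,*
$$
\operatorname{pen}(n,k)-\operatorname{pen}(n,k-1)\ge\frac{D(k-1)+\alpha}2\log n .
$$
*Then, $P_0$-a.s., $\widehat k_n^{\rm MIX}=k_0$ for all large $n$.*

These statements contain Theorems 5 and 6 of CGG. The penalties there are, respectively,
$$
\sum_{\ell=1}^{k}\frac{D(\ell)+\alpha}2\log n\qquad\text{and}\qquad\sum_{\ell=1}^{k-1}\frac{D(\ell)+\alpha}2\log n,
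$$
increased by $5\sigma^2k(k+1)\log n$ in example **GE** and by $k(k+1)\log n/\sqrt{\log\log n}$ in example **PE**. The first is also increased by cumulative sums of the non-negative constants recalled in Appendix C. All these additions are nondecreasing in $k$ and $O(\log n)$ for fixed $k$. They may therefore be kept or dropped. The penalties remain heavier than BIC, about which we make no claim.

The proof uses the following test, constructed in Appendix A.

**Lemma 5** *Assume (A) and $k_0\ge2$. There are sets $T_n\subset\mathcal X^n$ and a constant $\gamma>0$ such that*

1. *$P_0$-a.s., $X_1^n\in T_n$ for all large $n$;*
2. *for all large $n$, every smaller HMM gives $T_n$ probability at most $e^{-\gamma n}$.*

*Proof of Theorems 3 and 4.* Let $W_{nk}$ be the set of samples $x_1^n$ for which the criterion at $k$ is at most the criterion at $k_0$. We must show that a.s., for large $n$, $X_1^n$ lies in no $W_{nk}$ with $k\ne k_0$. Put
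$$
\Delta_{nk}=\operatorname{pen}(n,k_0)-\operatorname{pen}(n,k)+D(k')\big(\tfrac12\log n+a\big),
$$
where $k'=k$ for Theorem 3 and $k'=k_0$ for Theorem 4.

On $W_{nk}$ we have $g_{\theta_0}\le e^{\Delta_{nk}}q_k$. For Theorem 3, bound $g_{\theta_0}$ by the supremum over $\Theta_{k_0}$, use the definition of $W_{nk}$, then apply (1) at $k$. For Theorem 4, apply (1) at $k_0$, then use the definition of $W_{nk}$. Hence, for every measurable $T\subset\mathcal X^n$,
$$
P_0\{X_1^n\in W_{nk}\cap T\}\le e^{\Delta_{nk}}\int_Tq_k\,d\mu^{\otimes n}.\tag{3}
$$

*Under-estimation.* For $k<k_0$, take $T=T_n$. Since $q_k$ is an average of densities of smaller HMMs, the right-hand side of (3) is at most $e^{o(n)-\gamma n}$. By the Borel–Cantelli lemma and part 1 of Lemma 5, a.s. $X_1^n\notin W_{nk}$ for large $n$. There are finitely many such $k$.

*Over-estimation.* For $k>k_0$, take $T=\mathcal X^n$. As soon as $n\ge3$ and $\log n\ge8a$,
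$$
\Delta_{nk}\le aD(k_0+1)-\frac\alpha2(k-k_0)\log n .
$$
For Theorem 4, and for Theorem 3 with $k=k_0+1$, this follows by summing the increments of the penalty. For Theorem 3 with $k\ge k_0+2$, the sum contains a further term $\frac12D(k-1)\log n$, which absorbs $aD(k)$ because $D(k)\le4D(k-1)$. Consequently,
$$
\sum_{k>k_0}P_0\{X_1^n\in W_{nk}\}=O(n^{-\alpha/2}).
$$
This is summable in $n$, and the Borel–Cantelli lemma ends the proof. □

## A Proof of Lemma 5

Write $P_{\rho,\theta}$ for the law of the HMM with initial distribution $\rho$ and parameter $\theta$. By adding unreachable states, we may suppose that every smaller HMM has exactly $k_0-1$ states. Allow also the means $\pm\infty$ (only $+\infty$ in example **PE**), a state with an infinite mean emitting that value. The pairs $(\rho,\theta)$ with $k_0-1$ states then form a compact set $\Omega$.

*Finitely many events separate $\bar P_0$ from $\Omega$.* Call *box* a set of sequences defined by finitely many constraints $x_i\le b_i$, with $b_i$ real. For each box $B$, the function $(\rho,\theta)\mapsto P_{\rho,\theta}(B)$ is continuous on $\Omega$.

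No point of $\Omega$ agrees with $\bar P_0$ on all boxes. Otherwise the two laws would coincide, so states with infinite means would never be occupied at a time $i\ge1$. Giving these states finite means would contradict (A). By compactness, there are a finite family $\mathcal B$ of boxes and $\delta>0$ such that
$$
\max_{B\in\mathcal B}|P_{\rho,\theta}(B)-\bar P_0(B)|>2\delta\qquad\text{for all }(\rho,\theta)\in\Omega.\tag{A.1}
$$

*Block frequencies.* Choose a prime $L>k_0$ such that these boxes involve only the first $L$ coordinates. For $n\ge L$, let $N=\lfloor n/L\rfloor$, and let $F_n(B)$ be the proportion of the blocks $X_{iL+1}^{(i+1)L}$, $0\le i<N$, that lie in $B$. Define
$$
T_n=\big\{|F_n(B)-\bar P_0(B)|\le\delta\ \text{ for all }B\in\mathcal B\big\}.
$$

Consider any HMM with parameter $\theta$. Given $(Z_0^{iL},X_1^{iL})$, block $i$ is distributed as the first block of the same HMM started from $Z_{iL}$. The conditional probabilities that the blocks lie in $B$ therefore have average $P_{\hat\rho_n,\theta}(B)$, where $\hat\rho_n$ is the empirical distribution of $Z_0,Z_L,\dots,Z_{(N-1)L}$.

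By Azuma's (1967) inequality, an average of $N$ martingale differences bounded by $1$ exceeds $\eta$ in modulus with probability at most $2e^{-N\eta^2/2}$. Thus, for every $\eta>0$,
$$
P_{\rho,\theta}\big\{|F_n(B)-P_{\hat\rho_n,\theta}(B)|>\eta\big\}\le2e^{-N\eta^2/2}.\tag{A.2}
$$
No mixing property is needed here.

*Conclusion.* For a smaller HMM, $(\hat\rho_n,\theta)$ belongs to $\Omega$. By (A.1), on $T_n$ some $B\in\mathcal B$ satisfies $|F_n(B)-P_{\hat\rho_n,\theta}(B)|>\delta$. So $T_n$ has probability at most $2|\mathcal B|e^{-N\delta^2/2}$, which proves part 2.

Under $P_0$, the period of the hidden chain is at most $k_0$, hence coprime to $L$. The chain $(Z_{iL})_{i\ge0}$ is then irreducible, so $\hat\rho_n$ tends a.s. to the invariant distribution and $P_{\hat\rho_n,\theta_0}(B)\to\bar P_0(B)$. By (A.2) and the Borel–Cantelli lemma, $F_n(B)\to\bar P_0(B)$ a.s., which proves part 1. □

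## B Necessity of assumption (A)

**Proposition 6** *In the HMM model, suppose that (A) fails. With penalties as in Theorems 3 and 4, each estimator has positive $P_0$-probability of differing from $k_0$ for all large $n$.*

*Proof.* Choose $t\ge1$ and a recurrent state $j$ with $P_0\{Z_t=j\}>0$. Let $Q$ be the law of the observations under $\theta_0$ when the chain starts from the invariant distribution of the class of $j$.

The laws $P_0$ and $Q$ are not mutually singular. Under both, the density of $X_1^t$ on $\{Z_t=j\}$ is positive everywhere (**GE**) or at the origin (**PE**). Given $Z_t=j$, the later observations are independent of $X_1^t$ and have the same law under both.

Since (A) fails, $Q$ is the law of an HMM with $k<k_0$ states. By linear independence of the $f_m$, each state that it can occupy at a positive time has one of the means of $\theta_0$. The other means play no role, so its parameter can be taken in $\Theta_k$. Condition this HMM on its initial state, and relabel the states so that $p^o$ charges that one. The conditional law is then absolutely continuous with respect to some $P_\theta$, $\theta\in\Theta_k$.

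Let $V$ be the event that the criterion at $k$ is strictly smaller than at $k_0$ for all large $n$. The over-estimation step of Section 3 uses neither (A) nor the minimality of the order, so $P_\theta(V)=1$ for all $\theta\in\Theta_k$. Hence $Q(V)=1$, and $P_0(V)>0$. □

For instance, take two states with distinct means, a uniform initial distribution, $p_{11}=p_{12}=1/2$ and $p_{22}=1$. This process has order $2$, but (A) fails.

## C The mixture inequalities with their original constants

Put $\beta_{kn}=-\log\frac{\Gamma(k/2)}{\Gamma(1/2)}+\frac{k(k-1)}{4n}+\frac1{12n}$. Let $c_{kn}=(\log k+k\beta_{kn})_+$ in the HMM model and $c_{kn}=(\beta_{kn})_+$ in the i.i.d. model. Let also
$$
d_{kn}=\Big(\frac k2\log\Big(\frac{\tau^2}{k\sigma^2}+\frac1n\Big)\Big)_+,\qquad e_{kn}=\Big(\frac k2\big(1+\tau-\log(k\tau)\big)\Big)_+ .
$$
The following are the upper bounds of Theorems 1 and 2 of CGG.

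**Proposition 7** *For all $k,n\ge1$, all $x_1^n$ and every parameter $\theta$ with $k$ states, whether or not its means lie in $\mathcal C$,*
$$
\log\frac{g_\theta(x_1^n)}{q_k(x_1^n)}\le\frac{D(k)}2\log n+c_{kn}+
\begin{cases}d_{kn}+\dfrac{k}{2\tau^2}\max_ix_i^2&\textbf{(GE)},\\[2mm] e_{kn}+k\tau\max_ix_i&\textbf{(PE)}.\end{cases}
$$

*Proof.* We argue path by path, as CGG do. One remark replaces both Stirling's formula and the appeal to Davisson et al. (1981): if $Y,Y'$ are i.i.d. integer vectors with mode $v$, then conditioning on $Y'$ gives
$$
P\{Y+Y'=2v\}\le P\{Y=v\}.
$$
Apply this to a Poisson variable with integer mean $s$, and to a multinomial vector with $w$ trials and integer mean $(v_l)$. In both cases the mean is a mode, since $i\mapsto s^i/i!$ is maximal at $i=s$. Writing $(y)_s=\Gamma(y+s)/\Gamma(y)$, so that $(1/2)_s=(2s)!/(4^ss!)$, we obtain
$$
(s/e)^s\le(1/2)_s,\qquad\prod_l(v_l/w)^{v_l}\le\frac{\prod_l(1/2)_{v_l}}{(1/2)_w}.\tag{C.1}
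$$

For a fixed path, $h_\theta$ has one factor for each free row and one for each mean, and these factors are independent under $\nu_k$. We bound the ratio of the maximum of each factor to its prior expectation. Factors that the path does not use equal $1$.

A row with transition counts $(v_l)$ of sum $w\le n$ has prior expectation $\prod_l(1/2)_{v_l}/(k/2)_w$. By (C.1), its ratio is at most $(k/2)_w/(1/2)_w\le(k/2)_n/(1/2)_n$. Log-convexity gives $\Gamma(y+1/2)\le\sqrt y\,\Gamma(y)$. Applying this at $y=n+i/2$, $1\le i<k$, bounds the logarithm of the ratio by
$$
\frac{k-1}2\log n+\beta_{kn}-\frac{k(k-1)}{8n}.\tag{C.2}
$$

Now consider a state that emits $w\ge1$ observations, with average $\bar x$.

**GE** A Gaussian integral bounds the ratio by $\sqrt{1+w\tau^2/\sigma^2}\,e^{\bar x^2/(2\tau^2)}$. By concavity, the logarithms of the square roots sum over the states to at most $\frac k2\log n+d_{kn}$.

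**PE** With $s=w\bar x$, the function $m^se^{-wm}$ has maximum $(s/e)^sw^{-s}$ and prior expectation $(1/2)_s\sqrt\tau\,(w+\tau)^{-s-1/2}$. By (C.1), the ratio is at most $\sqrt{1+w/\tau}\,e^{\tau\bar x}$. The logarithms of the square roots sum to at most
$$
\frac k2\log\Big(1+\frac n{k\tau}\Big)\le\frac k2\log n+e_{kn}+\frac{k(k-1)}{8n},
$$
because $1+k\tau/n\le(1+\tau)(1+y)\le e^{1+\tau+y/4}$ for $y=(k-1)/n$. The last term is cancelled by that of (C.2).

It remains to multiply these bounds and sum over the paths. Replacing $p^o$ by the uniform distribution costs at most $\log k$ in the HMM model, and nothing in the i.i.d. model. □
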